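\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short proof of the rate of convergence of Lie-Trotter symplectic
algorithms with Hessian-driven damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We give a short proof of the $O(1/n^2)$ convergence theorem stated by Alecsa
for the inertial algorithms LT-S-IGAHD. The new iterate is compared with a
single auxiliary point, chosen so that no inner product between two gradients
remains. Only convexity and the descent lemma are needed, and the decrease of
the energy follows from the sign of one number. The theorem as originally stated
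is false when the stepsize is $1/L$ and the coefficients tend to one of two
exceptional limits. We give counterexamples for both limits and prove the rate
in every other case.

\medskip
\noindent\textbf{Key Words.} convex optimization, inertial algorithms,
Hessian-driven damping, discrete energy, rate of convergence

\section{Preliminaries}\label{S1}

Inertial methods in optimization go back to Polyak \cite{Polyak}. The rate
$O(1/n^2)$ for convex functions is due to Nesterov \cite{Nesterov}, whose method
was linked to a system with vanishing damping by Su, Boyd and Cand\`es
\cite{Boyd}. Attouch, Chbani, Fadili and Riahi \cite{ACFR} obtained the same rate
for IGAHD, an algorithm in which a difference of gradients models
Hessian-driven damping. Through splitting and symplectic discretizations, Alecsa
\cite{Alecsa} arrived at a larger family of algorithms, whose convergence is the
main result of that paper, \cite[Theorem 20]{Alecsa}. Our first contribution is
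a simpler proof of this result. The second is to identify the limiting values of
the coefficients for which its statement has to be corrected.

Throughout the paper, $f:\mathbb{R}^N\to\mathbb{R}$ is convex and
differentiable, $\nabla f$ is $L$-Lipschitz with $L>0$, and
$x^\ast\in\argmin f$ is fixed. Let $\alpha\ge3$, $\alpha_n:=1-\alpha/n$ and
$s\in(0,1/L]$. Given real sequences $(\lambda_n)$, $(\omega_n)$, $(\gamma_n)$
and arbitrary points $x_0,x_1$, the algorithm of \cite{Alecsa} reads, for
$n\ge1$,
\begin{equation}\label{Alg}\tag{LT-S-IGAHD}
\begin{cases}
y_n=x_n+\alpha_n(x_n-x_{n-1})-\lambda_n(g_n-g_{n-1})-\omega_ng_n,\\
x_{n+1}=y_n-s\nabla f(y_n)+\gamma_ng_n,
\end{cases}
\end{equation}
where $g_n:=\nabla f(x_n)$. With $t_n:=(n-1)/(\alpha-1)$, its energy is
\begin{equation}\label{Energy}\tag{Discrete-Energy}
\begin{aligned}
\mathcal{E}_n&:=t_n^2\bigl(f(x_n)-f(x^\ast)\bigr)+\frac1{2s}\|z_n\|^2,\\
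z_n&:=x_{n-1}-x^\ast+t_n(x_n-x_{n-1})+\lambda_nt_{n+1}g_{n-1}.
\end{aligned}
\end{equation}
Under the hypotheses recalled in Theorem \ref{T2} below, it is asserted in
\cite{Alecsa} that $f(x_n)-f(x^\ast)=O(1/n^2)$ and that $(\mathcal{E}_n)$ is
non-increasing. The proof given there makes clear that the latter is meant from
some index onward.

\subsection{Some notes on the earlier proofs}\label{S11}

The proofs in \cite{ACFR} and \cite{Alecsa} compare $y_n$ separately with $x_n$
and with $x^\ast$, by means of the inequality
\begin{equation}\label{Coco}
f(y)\le f(x)+\langle\nabla f(y),y-x\rangle
-\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2 .
\end{equation}
This leaves a quadratic form in $\nabla f(x_n)$ and $\nabla f(y_n)$, whose sign
must then be studied. In \cite{Alecsa} the argument takes a three-point lemma
proved by Fenchel conjugation, two lemmas on quadratic inequalities and two
nested discriminants. The most economical version known to us is that of Adly
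\cite{Adly}, who combines \eqref{Coco} with a test on $2\times2$ matrices. It
treats only IGAHD, namely
\begin{equation}\label{IGAHD}
\gamma_n=0,\qquad\lambda_n=\beta\sqrt s\,(1-1/n),\qquad\omega_n=\beta\sqrt s/n,
\end{equation}
for which it also enlarges the admissible range of $\beta$ when $s<1/L$.

We keep the energy and the recursion for $z_n$ from \cite{ACFR,Alecsa}. We then
follow the classical analysis of Nesterov's method (see Tseng \cite{Tseng}, and
Chambolle and Dossal \cite{Dossal}), in which the new iterate is compared with
one convex combination of $x_n$ and $x^\ast$. Our modification is to shift this
point along $\nabla f(x_n)$, by exactly the amount that prevents the quadratic
form from appearing. Related devices are well known. The monotone method of Beck
and Teboulle \cite{BT} replaces the current iterate by a better point, the
schemes of Chen and Luo \cite{ChenLuo} contain a gradient step inside the convex
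combination, and \eqref{Coco} itself is usually proved by evaluating $f$ at a
shifted point \cite[Theorem 2.1.5]{NesterovBook}.

\subsection{The organization of the paper}\label{S12}

Subsection \ref{S21} contains the theorem and its proof. Steps I--III recover
everything that the argument of \cite{Alecsa} establishes, and Step IV deals with
boundary cases which that argument does not reach. In Subsection \ref{S22} we
justify this comparison and give the counterexamples.

\section{The algorithms and their rate of convergence}\label{S2}

\subsection{The main result}\label{S21}

Our only tool besides convexity is the descent lemma
\cite[Lemma 1.2.3]{NesterovBook}, which states that
$f(x+w)\le f(x)+\langle\nabla f(x),w\rangle+\frac L2\|w\|^2$ for all $x,w$. We
use it in the following form.

\begin{lemma}[Descent lemma for a perturbed step]\label{L1}
For $\sigma\in(0,1/L]$ and $x,d\in\mathbb{R}^N$,
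\begin{equation}\label{DL}\tag{DL}
f(x-\sigma\nabla f(x)+d)\le f(x)+(1-\sigma L)\langle\nabla f(x),d\rangle
-\frac\sigma2\|\nabla f(x)\|^2+\frac L2\|d\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $w=d-\sigma\nabla f(x)$, expand the square and use $L\sigma^2\le\sigma$.
\end{proof}

To state the assumptions, put
\[
\mu_n:=\frac{n+1}{n}\lambda_{n+1},\qquad b_n:=\mu_n+sL\gamma_n,\qquad
G_n:=s^2-\gamma_n^2-(s-b_n)^2 .
\]
In this notation, i) and ii) below are the two conditions of
\cite[Theorem 20]{Alecsa}.

\begin{theorem}\label{T2}
In the setting of Section \ref{S1}, let $(x_n)$ be given by \eqref{Alg}, with
$(\gamma_n)$ and $(\lambda_n)$ convergent. Denote by $\gamma$, $b$, $G$ the
limits of $\gamma_n$, $b_n$, $G_n$. Assume that, for all large $n$,
\begin{itemize}
\item[i)] $G_n>0$;
\item[ii)] $\lambda_n+\omega_n=\gamma_n+\mu_n$.
\end{itemize}
Then, unless $|\gamma|=s=1/L$,
\[
f(x_n)-f(x^\ast)=O\left(\frac1{n^2}\right)\quad\text{as }n\to\infty .
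\]
More precisely, the following sequences are non-increasing from some index
onward:
\begin{itemize}
\item[a)] $\mathcal{E}_n$, if $s<1/L$, or $G>0$, or $b<s/2$;
\item[b)] $\mathcal{E}_n+c\,t_n^2\|g_n\|^2$ for some $c>0$, if $s=1/L$ and
$|\gamma|<s$.
\end{itemize}
\end{theorem}

\begin{proof}
By i) we have $|\gamma|\le s$, and both sequences dominate
$t_n^2(f(x_n)-f(x^\ast))$. Hence the rate follows from a) and b). Fix
$n>\alpha-1$ satisfying i) and ii), and write $t:=t_{n+1}$,
$\theta:=1/t\in(0,1)$ and $Y:=\nabla f(y_n)$. Our comparison point is
\[
u:=(1-\theta)x_n+\theta x^\ast-b_ng_n .
\]

\noindent\textbf{( Step I )} We compare $x_{n+1}$ with $u$. From
$t_n-1=\alpha_nt$, the definition of $y_n$, assumption ii) and
$\lambda_{n+1}t_{n+2}=\mu_nt$, we get
\begin{align*}
z_n&=x_n-x^\ast+t\bigl(y_n-x_n+(\gamma_n+\mu_n)g_n\bigr),\\
z_{n+1}&=x_n-x^\ast+t\bigl(x_{n+1}-x_n+\mu_ng_n\bigr).
\end{align*}
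Therefore $\theta z_n=y_n-u+(1-sL)\gamma_ng_n$ and $z_{n+1}=z_n-stY$. Apply
\eqref{DL} at $y_n$ with $\sigma=s$ and $d=\gamma_ng_n$, and then the convexity
inequality $f(y_n)\le f(u)+\langle Y,y_n-u\rangle$:
\begin{align}
f(x_{n+1})-\frac L2\gamma_n^2\|g_n\|^2
&\le f(y_n)+(1-sL)\gamma_n\langle Y,g_n\rangle-\frac s2\|Y\|^2\label{First}\\
&\le f(u)+\theta\langle Y,z_n\rangle-\frac s2\|Y\|^2\notag\\
&=f(u)+\frac{\theta^2}{2s}\bigl(\|z_n\|^2-\|z_{n+1}\|^2\bigr).\label{StepI}
\end{align}

\noindent\textbf{( Step II )} We compare $u$ with $x_n$ and $x^\ast$. For
$d:=(1-\theta-Lb_n)g_n/L$ we have
\[
u=(1-\theta)\bigl(x_n-g_n/L+d\bigr)+\theta(x^\ast+d).
\]
Convexity, followed by \eqref{DL} with $\sigma=1/L$ at $x_n$ and at $x^\ast$,
gives
\begin{equation}\label{StepII}
f(u)-f(x^\ast)\le(1-\theta)\Bigl(f(x_n)-f(x^\ast)-\frac1{2L}\|g_n\|^2\Bigr)
+\frac L2\|d\|^2 .
\end{equation}
Add \eqref{StepI} and \eqref{StepII} and multiply by $t^2$. Since $\alpha\ge3$,
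we have $t^2(1-\theta)\le(t-\frac12)^2\le t_n^2$, and so
\begin{equation}\label{Decrease}
\mathcal{E}_{n+1}\le\mathcal{E}_n-\frac{\kappa_n}{2L}\,t^2\|g_n\|^2,
\qquad\kappa_n:=1-\theta-(1-\theta-Lb_n)^2-L^2\gamma_n^2 .
\end{equation}

\noindent\textbf{( Step III )} We read off the sign of $\kappa_n$. As
$G_n=2sb_n-b_n^2-\gamma_n^2>0$, we have $b_n>0$ and
\begin{equation}\label{Kappa}
\kappa_n=L^2G_n+2Lb_n(1-sL-\theta)+\theta(1-\theta).
\end{equation}
Recall that $\theta=(\alpha-1)/n\to0$. If $s<1/L$, all three terms are
eventually positive. If $s=1/L$, then $\kappa_n=L^2G_n+\theta(1-\theta-2b_n/s)$,
which is eventually positive when $G>0$ or $b<s/2$. This proves a).

\medskip
\noindent\textbf{( Step IV )} For b), let $s=1/L$ and
$r:=g_{n+1}-L\gamma_ng_n$. We sharpen \eqref{First} by the usual argument for
\eqref{Coco}. Since $x_{n+1}+sr=y_n-sY+sg_{n+1}$, convexity and \eqref{DL} give
\[
f(x_{n+1})+s\langle g_{n+1},r\rangle\le f(x_{n+1}+sr)
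\le f(y_n)-\frac s2\|Y\|^2+\frac s2\|g_{n+1}\|^2 .
\]
Now $\|g_{n+1}\|^2-2\langle g_{n+1},r\rangle=L^2\gamma_n^2\|g_n\|^2-\|r\|^2$.
Hence we may subtract $\frac s2\|r\|^2$ from the right-hand side of
\eqref{First}, and thus $\frac s2t^2\|r\|^2$ from that of the inequality in
\eqref{Decrease}.

Choose $\rho$ with $L|\gamma|<\rho<1$ and put $c:=s(1-\rho)/2$. For large $n$,
the convexity of the square yields
\[
\|g_{n+1}\|^2\le\bigl(\rho\|g_n\|+\|r\|\bigr)^2
\le\rho\|g_n\|^2+\frac{\|r\|^2}{1-\rho},
\]
so that $\frac s2\|r\|^2\ge c\|g_{n+1}\|^2-c\rho\|g_n\|^2$. Consequently,
\[
\mathcal{E}_{n+1}+c\,t_{n+1}^2\|g_{n+1}\|^2
\le\mathcal{E}_n+\Bigl(c\rho-\frac{\kappa_n}{2L}\Bigr)t_{n+1}^2\|g_n\|^2 .
\]
The last term is eventually at most $c\,t_n^2\|g_n\|^2$, because $\rho<1$,
$\kappa_n\to L^2G\ge0$ and $t_{n+1}/t_n\to1$. This proves b).
\end{proof}

\subsection{Some discussions on the assumptions}\label{S22}

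We first check that nothing has been lost with respect to the original argument.

\begin{remark}\label{R3}
In \cite{Alecsa}, the inequality $\mathcal{E}_{n+1}\le\mathcal{E}_n$ is derived
for those $n>\alpha-1$ which satisfy i), ii) and, in our notation,
\[
P_n:=G_nt^2-s(2b_n-s)t-s^2\ge0 .
\]
By \eqref{Kappa},
\[
\kappa_n-L^2\theta^2P_n=(1-\theta)\bigl[2Lb_n(1-sL)+\theta(1-s^2L^2)\bigr]\ge0,
\]
so \eqref{Decrease} gives the decrease of the energy at each of these indices.
The last step in \cite{Alecsa} claims that $P_n\ge0$ for all large $n$, on the
ground that the positive root of this polynomial in $t$ stays bounded. That root
has $G_n$ in its denominator, however, and assumption i) allows $G_n\to0$.
\end{remark}

\begin{remark}\label{R4}
The three families in \cite[Examples 24--26]{Alecsa} have $\gamma=0$ and
$0<b<2s$. Hence $G>0$, and they are covered by Steps I--III. The whole proof also
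works in a real Hilbert space, and with $G_n\ge0$ in place of i). For
\eqref{IGAHD} one has $b_n=\beta\sqrt s$, so the rate holds at the endpoint
$\beta=2\sqrt s$, $s=1/L$ as well, where the determinant test fails
\cite[Section 7]{Adly}.
\end{remark}

If $|\gamma|=s=1/L$, then i) forces $b=s$. The case excluded from Theorem
\ref{T2} thus consists of two limits of $(\gamma_n,\lambda_n)$, namely $(s,0)$
and $(-s,2s)$. They are set aside in the heuristic discussion of
\cite[Subsection 2.4]{Alecsa}, but the hypotheses of \cite[Theorem 20]{Alecsa}
admit them. For each of them, both conclusions of that theorem can fail.

\begin{example}\label{E5}
Let $f(x)=x^2/2$ on $\mathbb{R}$, $s=L=1$ and $x_0=x_1=1$. Given a convergent
sequence $(\gamma_n)$, put
\[
\lambda_1=0,\qquad\lambda_{n+1}=\frac n{n+1}(1-\gamma_n),\qquad
\omega_n=1-\lambda_n .
\]
Then $(\lambda_n)$ converges, ii) holds and $b_n=1$, so that i) means
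$|\gamma_n|<1$. The algorithm reduces to $x_{n+1}=\gamma_nx_n$. With either fixed
sign, choose
\[
\gamma_n=\pm\frac{n(n+2)}{(n+1)^2}.
\]
All the hypotheses are satisfied, yet $|x_n|=(n+1)/(2n)$ by induction. Thus
$f(x_n)-f(x^\ast)\to1/8$ and $\mathcal{E}_n\to\infty$.
\end{example}

The same construction shows that the monotonicity can only be eventual.

\begin{example}\label{E6}
In Example \ref{E5}, fix $m\ge1$ and take instead $\gamma_n=1/2$ for $n\ne m$.
Part a) of Theorem \ref{T2} applies, whatever the value of $\gamma_m$. Here
$\mathcal{E}_m$ and $x_m\ne0$ do not depend on $\gamma_m$, while
$\mathcal{E}_{m+1}\ge t_{m+1}^2\gamma_m^2x_m^2/2$. Hence
$\mathcal{E}_{m+1}>\mathcal{E}_m$ when $\gamma_m$ is large.
\end{example}

\section*{Conclusions and Discussions}

\begin{itemize}
\item[\textbf{1)}] The energy estimate \eqref{Decrease} takes three applications
of the descent lemma and two of convexity. The shifted comparison point replaces
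the three-point lemma, the quadratic form and the discriminants of the original
proof.
\item[\textbf{2)}] The rate $O(1/n^2)$ holds under the original hypotheses,
except for two limits of the coefficients at $s=1/L$. For both of these it is
false in general.
\item[\textbf{3)}] When $s=1/L$, $G=0$, $b\ge s/2$ and $|\gamma|<s$, we have
obtained the rate from the modified energy of Theorem \ref{T2} b). We have not
decided whether $\mathcal{E}_n$ itself must be eventually non-increasing in this
boundary case. In view of Remark \ref{R3}, the argument of \cite{Alecsa} does not
decide it either.
\end{itemize}

\end{document}
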